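# A Short Proof of the Pareto Approximation Theorem for Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hakim, Stoica, Papadimitriou and Yannakakis showed that the whole trade-off between the cost and the fairness of a clustering can be approximated whenever fairness depends only on how many members of each group lie in each cluster. For $n$ points, $k$ clusters and $l$ groups, they turn an $\alpha$-approximate ordinary clustering into a $(2+\alpha,1)$-approximate Pareto set in time $O(kn^{l(k-1)})$. Their proof first treats objectives that do not worsen when clusters are merged, and then reduces the general case to that one. We give a direct proof, consisting of the distributive law, a count of monomials, and the triangle inequality. The algorithm expands a single min-plus polynomial and never evaluates the fairness objective, so one output serves all such objectives at once.

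## 1 Introduction

When the points of a clustering problem represent people, a solution is judged both by its cost and by how it distributes the groups of the population among the clusters. The two goals conflict, and an acceptable compromise is seldom known in advance. It is therefore useful to see all the efficient compromises, which form the *Pareto front*. Hakim, Stoica, Papadimitriou and Yannakakis [10] showed how to approximate this front for every *pattern-based* fairness objective, that is, every function of the group counts in the clusters.

We give a shorter route to their theorem. The earlier proof moves each center of a target clustering to a nearby precomputed center. Clusters that land on the same center get merged, which changes their fairness, and much of the argument is spent undoing this. We keep such clusters separate from the start, so fairness never changes. The price is a search over $k^k$ tuples of centers, and this search fits within the same time bound.

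### 1.1 Our contributions

We reprove the main theorem of [10], their Theorem 3.5, with the same ratio and running time, for any number $l\ge2$ of groups and any $\ell_p$ cost with $1\le p\le\infty$ (Theorem 3.3). Their two companion statements follow along the way: the exact front for fixed centers (their Theorem 3.2, our Theorem 3.1) and the mergeable case (their Theorem 3.4, our Corollary 3.4). We use the numbering of the arXiv version of [10].

The proof in [10] has five stages:

1. an inductive analysis of a dynamic program;
2. a routing argument for mergeable objectives;
3. a directed graph of pattern refinements, on which a mergeable surrogate for the objective is defined and computed;
4. a procedure that splits merged clusters again;
5. a second routing argument that combines these.

Here the first stage becomes a polynomial identity, and only the distance inequality of the second is kept. The last three disappear. We use no outside result beyond the triangle inequality for norms.

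The shorter proof also gives a little more. Its output does not depend on the fairness objective, and it treats $k$-center together with the other costs. It also removes a factor of $n$ that the running-time analysis of [10] leaves uncounted (Remark 3.2).

### 1.2 Related work

Group fairness in clustering was introduced by Chierichetti et al. [5]. Most later work fixes a particular measure of fairness, and either constrains it while minimizing cost [2] or optimizes it under a bound on cost [8]. Approximate Pareto sets were studied in general by Papadimitriou and Yannakakis [12]. The theorem considered here, the notion of a pattern, and the idea of tabulating one optimum per pattern are due to [10]. Theirs is the only earlier proof we know of.

Each of our ingredients has a precedent. The distance inequality is the routing argument of Bera et al. [2], which [10] also uses. Ding and Xu [7] approximate constrained $k$-means by trying all $k$-tuples from an unconstrained solution. More generally, pairing a list of candidate centers with an assignment routine is a standard method in constrained clustering [3, 9]. Böhm et al. [4] assign each group separately once the centers and cluster sizes have been guessed. These methods, with one min-cost flow per pattern, would give the ratio, but with a polynomial overhead in time.

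Products of min-plus linear forms are familiar from tropical geometry [6, 11], and reading a dynamic program as the distributive law is classical [1]. Expanding our product one point at a time is exactly the dynamic program of [10]. Our contribution is to bracket the product by groups, sum it over tuples of centers, and show that this alone proves the theorem.

## 2 Preliminaries

Let $\mathcal X$ be a set of $n$ points in a space with metric $d$, partitioned into nonempty groups $\mathcal X^1,\dots,\mathcal X^l$. We assume $l\ge2$ and $2\le k\le n$. The case of a single group is discussed in Section 4.

**Clustering and assignment problems.** A *clustering* $\mathcal C=(\phi,t)$ consists of a map $\phi:\mathcal X\to[k]$ and a tuple of centers $t=(t_1,\dots,t_k)$. Its $i$-th cluster is $\phi^{-1}(i)$. As in [10, Appendix A], clusters may be empty and may share a center. For a fixed $p\in[1,\infty]$, the *metric-based* cost is

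$$c(\phi,t)=\big\|\big(d(x,t_{\phi(x)})\big)_{x\in\mathcal X}\big\|_p .$$

In the *assignment problem* the tuple $t$ is prescribed. In the *clustering problem* it is free, and we are given the set $S=\{s_1,\dots,s_k\}$ of centers found by an $\alpha$-approximation algorithm for cost alone. Writing $d(x,S)=\min_{s\in S}d(x,s)$, we thus have

$$\big\|\big(d(x,S)\big)_{x\in\mathcal X}\big\|_p\le\alpha\,c(\mathcal C)\qquad\text{for every clustering }\mathcal C. \tag{1}$$

**Fairness objectives.** A fairness objective $f$ is a real function on clusterings, with smaller values preferred.

**Definition 2.1 (Pattern-based objectives [10]).** The *pattern* of $(\phi,t)$ is the $k\times l$ matrix with entries $P^\phi[i,a]=|\phi^{-1}(i)\cap\mathcal X^a|$. The objective $f$ is *pattern-based* if it takes equal values on clusterings with equal patterns.

**Pareto front.** A clustering is *dominated* if another one is no worse in both $c$ and $f$ and better in at least one. The undominated clusterings form the *Pareto set*, and their pairs of values form the *Pareto front*.

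**Definition 2.2 (Approximate Pareto set [10, 12]).** A family of clusterings is a *$(\rho,1)$-approximation* of the Pareto set if, for each undominated $\mathcal C$, it has a member $\mathcal C'$ with $c(\mathcal C')\le\rho\,c(\mathcal C)$ and $f(\mathcal C')\le f(\mathcal C)$.

**Running time.** We follow the accounting of [10]. Distance evaluations, arithmetic operations and table accesses take unit time, and the bounds refer to building a table with one clustering per pattern from the given centers. Clusterings are stored by pointers, and any one can be written out in $O(n)$ steps. Dominated entries can be removed afterwards by evaluating $f$, sorting and scanning. As in [10], that step is not included in the bound, and Definition 2.2 does not require it.

## 3 An Algorithm for Computing the Pareto Front

### 3.1 A Product Formula for the Assignment Pareto Front

We compute with polynomials whose coefficients lie in $[0,\infty]$, using $\oplus=\min$ as addition. The multiplication $\odot$ and the weights $w$ depend on $p$:

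- for $p<\infty$, let $\odot=+$ and $w(x,s)=d(x,s)^p$;
- for $p=\infty$, let $\odot=\max$ and $w(x,s)=d(x,s)$.

In both cases the two operations are commutative and associative, and $\odot$ distributes over $\oplus$. Take a variable $z_{i,a}$ for each cluster $i$ and group $a$. For a tuple of centers $t$, define

$$F_t=\bigodot_{a=1}^{l}F_{t,a},\qquad F_{t,a}=\bigodot_{x\in\mathcal X^a}\Big(\bigoplus_{i=1}^k w(x,t_i)\,z_{i,a}\Big). \tag{2}$$

The algorithm just expands these products. The proofs in this section are outlined here and written out in Appendix A.

> **Algorithm 1** (Expanding the product)
>
> **Input:** the groups $\mathcal X^1,\dots,\mathcal X^l$ and a nonempty list $L$ of tuples of centers.
>
> 1. For each $t\in L$ and $a\in[l]$, expand $F_{t,a}$, one point at a time.
> 2. For each $t\in L$, expand $F_t$, one group at a time.
> 3. Return $F=\bigoplus_{t\in L}F_t$.
>
> Each computed coefficient keeps pointers to terms that attain it.

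**Theorem 3.1.** *For every pattern $P$, Algorithm 1 finds a cheapest clustering among those with pattern $P$ and tuple of centers in $L$. If $|L|\le k^k$, it runs in time $O(kn^{l(k-1)})$, with an absolute implied constant. For $L=\{t\}$, the undominated entries give the exact Pareto front of the assignment problem for any pattern-based objective.*

**Proof Sketch:** Choosing a term from each linear form in (2) means choosing a cluster for each point, and the resulting monomial records the pattern. For fixed $k$, each $F_{t,a}$ has $O(n^{k-1})$ terms. So Step 1 takes time $O(n^k)$, and the other steps take time $O(n^{l(k-1)})$. The factorials in the exact count absorb the factor $k^k$.

**Remark 3.2.** The bracketing in (2) matters. The dynamic program of [10] builds $n$ tables of patterns, one for each prefix of the data, while its analysis counts the entries of only one. For $k=l=2$ and groups of equal size, each of the last $n/4$ tables has at least $(n/4)^2$ entries, so that program takes $\Omega(n^3)$ steps. Expanding each group separately achieves the stated $O(n^2)$.

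### 3.2 From Assignments to the Clustering Pareto Front

For the clustering problem, we let every cluster choose its center from $S$ independently.

**Theorem 3.3 (Main theorem).** *Run Algorithm 1 with $L=S^k$. For every clustering $\mathcal C$, the output contains a clustering with the same pattern and cost at most $(2+\alpha)\,c(\mathcal C)$. Hence, in time $O(kn^{l(k-1)})$, we obtain a $(2+\alpha,1)$-approximation of the Pareto set of the clustering problem, simultaneously for all pattern-based objectives.*

**Proof Sketch:** Keep the clusters of $\mathcal C$ and move each center to its nearest point in $S$. The pattern stays the same, the new tuple lies in $S^k$, and the triangle inequality bounds the new cost.

Following [10], call $f$ *mergeable* if $f(\mathcal C')\le f(\mathcal C)$ whenever each nonempty cluster of $\mathcal C'$ is a union of clusters of $\mathcal C$. This property plays no part in Theorem 3.3. Its only effect is to shorten the list.

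**Corollary 3.4.** *If $f$ is pattern-based and mergeable, then $L=\{(s_1,\dots,s_k)\}$ already gives a $(2+\alpha,1)$-approximation.*

## 4 Discussion

The proof shows that the theorem is really about patterns. The best cost of every pattern can be approximated within $2+\alpha$, and the fairness objective serves only to choose among the results. A user can therefore change the objective without recomputing the table.

The assumption $l\ge2$ is used only for the running time. With a single group there is no representation to balance, but the algorithm and its ratio remain valid. It then takes time $O(n^k)$ for fixed $k$, as does the dynamic program of [10], and we do not claim $O(kn^{k-1})$. Some exception is to be expected here. For $l=1$, $k=p=2$ and centers $0,1$ on the real line, the successive differences of the coefficients of $F_t$ are the numbers $1-2x$, $x\in\mathcal X$, in increasing order. Building this table in linear time would therefore sort $n$ reals in linear time.

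We have not revisited the separate polynomial-time algorithms of [10] for the sum and the maximum of imbalances.

## References

1. S. M. Aji and R. J. McEliece. The generalized distributive law. *IEEE Transactions on Information Theory* 46, 2000.
2. S. K. Bera, D. Chakrabarty, N. Flores and M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.
3. A. Bhattacharya, R. Jaiswal and A. Kumar. Faster algorithms for the constrained $k$-means problem. arXiv:1504.02564.
4. M. Böhm, A. Fazzone, S. Leonardi and C. Schwiegelshohn. Fair clustering with multiple colors. arXiv:2002.07892.
5. F. Chierichetti, R. Kumar, S. Lattanzi and S. Vassilvitskii. Fair clustering through fairlets. *NeurIPS*, 2017.
6. M. Develin and B. Sturmfels. Tropical convexity. *Documenta Mathematica* 9, 2004.
7. H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. *SODA*, 2015. arXiv:1810.01049.
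8. S. Esmaeili, B. Brubach, A. Srinivasan and J. P. Dickerson. Fair clustering under a bounded cost. *NeurIPS*, 2021.
9. D. Goyal and R. Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. arXiv:2110.14242.
10. R. Hakim, A.-A. Stoica, C. H. Papadimitriou and M. Yannakakis. The fairness-quality trade-off in clustering. *NeurIPS*, 2024. arXiv:2408.10002.
11. M. Joswig. The Cayley trick for tropical hypersurfaces with a view toward Ricardian economics. arXiv:1606.09165.
12. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

## A Complete Proofs

**Proof of Theorem 3.1.** Write $z^P=\prod_{i,a}z_{i,a}^{P[i,a]}$. By the distributive law,

$$F=\bigoplus_{t\in L}\ \bigoplus_{\phi:\mathcal X\to[k]}\Big(\bigodot_{x\in\mathcal X}w(x,t_{\phi(x)})\Big)\,z^{P^\phi}.$$

The quantity in parentheses is $c(\phi,t)^p$, or $c(\phi,t)$ if $p=\infty$. The coefficient of $z^P$ is its minimum over clusterings with pattern $P$ and $t\in L$, and the pointers lead to a minimizer. Thus every clustering with $t\in L$ is matched by an entry of equal fairness and no greater cost, which gives the claim about the front.

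For the running time, each group has at most $n-1$ points. So every partial product in Step 1 is homogeneous of degree at most $n-1$ in $k$ variables, and its number of terms is at most

$$B=\binom{n+k-2}{k-1}=\prod_{i=1}^{k-1}\frac{n-1+i}{i}\ \ge\ n .$$

For one tuple $t$, Step 1 takes time $O(knB)$, and Steps 2 and 3 take time $O(B^2+\dots+B^l)=O(B^l)$. Since $nB\le B^2\le B^l$, the total over all tuples is $O(k\cdot k^kB^l)$.

The $i$-th factor of $B$ is at most $n$. It is also at most $2n/i$, because $i<k\le n$. Using the second bound for two copies of $B$ and the first for the others gives

$$k^kB^l\le\frac{k^k\,4^{k-1}}{((k-1)!)^2}\;n^{l(k-1)} .$$

The fraction is bounded by an absolute constant, since passing from $k$ to $k+1$ multiplies it by at most $4e(k+1)/k^2$, which tends to $0$. $\square$

**Proof of Theorem 3.3.** Let $\mathcal C=(\phi,u)$, and let $t_i$ be a point of $S$ nearest to $u_i$. Consider $x\in\mathcal X$ with $\phi(x)=i$, and let $s$ be a point of $S$ nearest to $x$. Then

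$$d(x,t_i)\le d(x,u_i)+d(u_i,t_i)\le d(x,u_i)+d(u_i,s)\le 2\,d(x,u_i)+d(x,S).$$

Taking $p$-norms over $x$ and using (1), we get $c(\phi,t)\le(2+\alpha)\,c(\mathcal C)$. Since $t\in S^k$, Theorem 3.1 shows that the entry for the pattern $P^\phi$ costs no more than this. That entry has the pattern of $\mathcal C$, and hence the same value under every pattern-based objective. The time bound follows from $|S^k|\le k^k$. $\square$

**Proof of Corollary 3.4.** In the preceding proof, write $t_i=s_{g(i)}$. The clustering $(g\circ\phi,(s_1,\dots,s_k))$ has the same cost as $(\phi,t)$. Its nonempty clusters are unions of clusters of $\mathcal C$, so its fairness value is at most $f(\mathcal C)$. By Theorem 3.1, the entry for its pattern is equally fair and costs no more. $\square$
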